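# A SHORT PROOF OF THE WINDOW REGRET FRONTIER FOR ONLINE ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online router may be compared with a rule that overspends its safety budget and repays it within each window of $W$ rounds. Anonymous (2027) showed that, when current rewards and pressures are visible, the minimax regret-plus-violation cost of this comparison is $0$ for $W=1$ and $\Theta(\sqrt{WT})$ for $2\le W\le T$. We give a short, self-contained proof of the full statement. For the upper bound, regret becomes one more constraint coordinate, and a single Blackwell-type inequality controls regret and violation together. It uses no stepsize, comparator debt, or strict fallback margin. For the lower bound, pressure is priced at the conditional probability of a majority vote. The tower property then evaluates both learner and comparator, for all $W\ge2$ and $T\ge W$ at once. The cost lies between $\sqrt{WT}/30$ and $\sqrt{5WT/2}$, even if fallback is only weakly safe.

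## 1 INTRODUCTION

A router that sees the value of every current route still does not know whether its budget would be better spent later. The exact-L1 game of Anonymous (2027) measures this uncertainty against a comparator that balances its budget window by window. The main theorem of that paper (its Corollary 3, together with its Theorem 2) determines the minimax order of the game. We ask: *how much of the analysis does this answer need?*

The existing proof has two parts. Its upper bound combines a virtual-queue drift inequality, summation by parts for comparator debt, a queue bound from strict fallback, and a tuned stepsize. Its lower bound combines a stopped random walk, another summation by parts, and a maximal inequality. It then needs a separate instance for a single window and a padding reduction for general $W$ and $T$.

Each part can be replaced by one observation. First, when a window closes, the learner knows its regret on that window. It can therefore weight reward by accumulated regret, just as it weights pressure by accumulated violation. Second, if pressure earns a martingale price in $[0,1]$, then in expectation the learner might as well be paid at the final price. That payment never exceeds its violation.

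**Contributions.** **(i)** We prove the lower bound with one construction for all $2\le W\le T$, retaining one state, two actions, and oblivious rewards. **(ii)** We prove the upper bound with one telescoping inequality. **(iii)** The same proof removes the strict-fallback assumption from the theorem.

## 2 Related Work

Three strands bear on the argument: (1) window benchmarks, (2) approachability, and (3) the variation of bounded martingales. The first supplies the problem, and the other two supply the techniques.

**(1) Window benchmarks and budget pacing.** Neely (2010) compares virtual-queue control with a frame-by-frame lookahead policy on arbitrary sample paths. Liakopoulos et al. (2019) study window-feasible comparators in online convex optimization. Braverman et al. (2025) obtain a $\sqrt{WT}$ term for bandits with a hard budget. Their lower bound uses random-walk rewards to repeat the spend-or-save dilemma of Immorlica et al. (2022). Braverman et al. (2026) control regret and spending with a single potential. For fractional allocation against $F$ experts within distance $D$ of a spending schedule, they obtain the tight rate $D\sqrt{\log F}$. Their model has hard budgets and a reward-to-cost condition. The only earlier proof we know for the present game is that of Anonymous (2027). We take martingale rewards from this literature, and we take the half-window layout and zero-pressure spare rounds from Anonymous (2027).

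**(2) Approachability.** Our potential argument is that of Blackwell (1956), in the negative-orthant form used by Hart & Mas-Colell (2000). Mannor et al. (2009) and Bernstein & Shimkin (2013) apply approachability to constrained regret. Mannor et al. (2014) steer, block by block, toward targets computed in hindsight. Walton & Xu (2021) interpret MaxWeight scheduling as Blackwell's policy. What we add is the observation that window safety gives Blackwell's condition for the joint regret–pressure vector.

**(3) Bounded martingales.** Mertens & Zamir (1977) showed that the maximal expected variation of an $N$-step martingale in $[0,1]$ has order $\sqrt N$. De Meyer (1998) connected this fact to the central limit theorem. Conditioning a threshold event and correlating it with a sum of signs is a device from this line of work. We prove everything we use from all three strands.

## 3 The Exact-L1 Game and Its Lower Bound

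### 3.1 Realized Candidates and Window-Safe Comparators

We use the model of Anonymous (2027), suppressing the state in the notation. At round $t$, the learner sees a finite candidate set $\mathcal X_t^+$ containing a fallback action $0$. It also sees each candidate's reward $r_t(x)$ and *pressure* $g_t(x)\in\mathbb R^K$, where

$$0\le r_t(x)\le1,\qquad \|g_t(x)\|_2\le1. \tag{1}$$

It then chooses $x_t\in\mathcal X_t^+$. The sets and values may depend on its earlier actions, and future values are hidden. Fallback is *strict* if $g_t(0)\preceq-\frac12\mathbf 1$ for all $t$, and *weakly safe* if $g_t(0)\preceq0$ for all $t$.

**Definition 1 (Window-safe comparator).** *Split the $T$ rounds into consecutive windows $B_1,\dots,B_J$ of length $W$, the last possibly shorter. A sequence $y_t\in\mathcal X_t^+$ is window-safe if $\sum_{t\in B_j}g_t(y_t)\preceq0$ for every $j$. Let $y^{(W)}$ be such a sequence with the largest total reward.*

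The comparator chooses in hindsight from the sets the learner actually faced. Its choices change neither those sets nor their values. With positive parts taken coordinatewise, put

$$\mathrm{Reg}_T(y)=\sum_{t=1}^T\big(r_t(y_t)-r_t(x_t)\big),\qquad \mathrm{Viol}_T=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|_2 .$$

**Definition 2 (Minimax cost).** *With $A$ ranging over randomized learners and $\omega$ over environments that are fixed before play, satisfy (1), and have strict fallback, set*

$$\mathfrak M_{T,W}=\inf_A\sup_\omega\ \mathbb E\Big[\big[\mathrm{Reg}_T(y^{(W)})\big]_++\tfrac12\mathrm{Viol}_T\Big].$$

### 3.2 The Cost of Repayment

**Theorem 1 (Window lower bound).** *For all integers $2\le W\le T$ and every randomized learner, there is an oblivious one-state, two-action routing instance with scalar pressure and strict fallback on which*

$$\mathbb E\Big[\mathrm{Reg}_T(y^{(W)})+\tfrac12\mathrm{Viol}_T\Big]\ge\frac{\sqrt{WT}}{30}.$$

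One fair vote is revealed in the middle of each window, and the price of pressure is the current probability of a positive majority. The comparator knows each vote half a window before the learner does. Appendix C computes the value of this head start.

## 4 Regret as a Constraint: From One Potential to the Frontier

### 4.1 A Controller Without a Stepsize

Window safety does not couple different windows. The reward of $y^{(W)}$ on $B_j$ is therefore

$$\mathrm{OPT}_j=\max\Big\{\sum_{t\in B_j}r_t(y_t)\ :\ y_t\in\mathcal X_t^+,\ \sum_{t\in B_j}g_t(y_t)\preceq0\Big\},$$

and the learner knows this number once $B_j$ ends. So it also knows the window's regret–pressure vector

$$v_j=\Big(\mathrm{OPT}_j-\sum_{t\in B_j}r_t(x_t),\ \ \sum_{t\in B_j}g_t(x_t)\Big)\in\mathbb R\times\mathbb R^K .$$

**Algorithm 1** Window-level approachability

1. Set $z_0=0\in\mathbb R\times\mathbb R^K$.
2. For $j=1,\dots,J$:
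   - Set $(\alpha_j,\lambda_j)=[z_{j-1}]_+$.
   - At each $t\in B_j$, play any $x_t\in\arg\max_{x\in\mathcal X_t^+}\{\alpha_jr_t(x)-\lambda_j^\top g_t(x)\}$.
   - When the window ends, set $z_j=z_{j-1}+v_j$.

### 4.2 One Certificate for Both Costs

**Theorem 2 (Joint pathwise certificate).** *Assume (1) and weakly safe fallback. On every realized path, Algorithm 1 satisfies*

$$\big[\mathrm{Reg}_T(y^{(W)})\big]_+^2+\mathrm{Viol}_T^2\le2WT.$$

The weights are constant within a window, so a window-safe comparator incurs no debt. The left side is the final value of the potential $\|[z_j]_+\|_2^2$, so violation needs no separate estimate. The proof is in Appendix B.

### 4.3 The Minimax Frontier

**Corollary 1 (Minimax phase transition).** *For every $T\ge1$, $\mathfrak M_{T,1}=0$. For all integers $2\le W\le T$,*

$$\frac1{30}\sqrt{WT}\ \le\ \mathfrak M_{T,W}\ \le\ \sqrt{\tfrac52\,WT}.$$

*Both statements remain true, in every dimension $K$, if Definition 2 requires only weakly safe fallback.*

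The first two statements are Corollary 3 of Anonymous (2027) with explicit constants. The last extends it, since strict fallback and (1) together force $K\le4$. The deduction closes Appendix C.

## 5 Discussion and Conclusion

The frontier follows from two elementary facts. Squared distance to an orthant grows slowly when no step points away from it, and an online learner cannot profit from the movement of a martingale price. Strict fallback plays no part in the rate.

The original analysis retains its own uses. Its controller, CVQ-Routing, needs no window optimum and comes with a certificate for surrogate values, which we do not reprove. Its upper bound $\sqrt{2WT}+1$ also has a slightly smaller leading constant. Algorithm 1 needs neither the horizon nor a margin, but it solves one offline problem per window. A linear program suffices for that step (Appendix B).

## REFERENCES

Anonymous. Auditable regret frontiers for online routing with endogenous feasible sets. Submission to ICLR, 2027.

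Andrey Bernstein and Nahum Shimkin. Response-based approachability and its application to generalized no-regret algorithms. arXiv:1312.7658, 2013.

David Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

Mark Braverman, Jingyi Liu, Jieming Mao, Jon Schneider, and Eric Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

Mark Braverman, Jingyi Liu, Jieming Mao, Jon Schneider, and Eric Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.

Bernard De Meyer. The maximal variation of a bounded martingale and the central limit theorem. *Annales de l'I.H.P. Probabilités et statistiques*, 34(1):49–59, 1998.

Sergiu Hart and Andreu Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68(5):1127–1150, 2000.

Nicole Immorlica, Karthik Abinav Sankararaman, Robert Schapire, and Aleksandrs Slivkins. Adversarial bandits with knapsacks. *Journal of the ACM*, 69(6), 2022.

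Nikolaos Liakopoulos, Apostolos Destounis, Georgios Paschos, Thrasyvoulos Spyropoulos, and Panayotis Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. In *International Conference on Machine Learning*, pp. 3944–3952, 2019.

Shie Mannor, John N. Tsitsiklis, and Jia Yuan Yu. Online learning with sample path constraints. *Journal of Machine Learning Research*, 10:569–590, 2009.

Shie Mannor, Vianney Perchet, and Gilles Stoltz. Approachability in unknown games: Online learning meets multi-objective optimization. arXiv:1402.2043, 2014.

Jean-François Mertens and Shmuel Zamir. The maximal variation of a bounded martingale. *Israel Journal of Mathematics*, 27:252–276, 1977.

Michael J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960, 2010.

Neil Walton and Kuang Xu. Learning and information in stochastic networks and queues. arXiv:2105.08769, 2021.

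# Appendix

## A PROOF MAP

Appendices B and C contain the whole proof. Table 1 shows what becomes of each step of the earlier one.

Table 1: Steps in the two proofs.

| Bound | Anonymous (2027) | This proof |
|---|---|---|
| Upper | Queue drift and certificate (Lemma 1, Theorem 3) | Inequalities (2) and (3) |
| Upper | Summation by parts for debt (Theorem 4) | Not needed |
| Upper | Strict-margin queue bound (Corollary 1) | Not needed |
| Upper | Stepsize optimization (Corollary 2) | Not needed |
| Lower | Regret identity, summation by parts, sign cases | Tower property, (5) and (6) |
| Lower | Stopping, overshoot, maximal inequality | Fourth moment of a sum of signs |
| Lower | Separate one-window instance | Not needed |
| Lower | Padding reduction and comparator optimality | Not needed |

## B PROOF OF THE JOINT CERTIFICATE

**Proof of Theorem 2.** Write $y=y^{(W)}$, which exists because fallback is weakly safe. For $t\in B_j$, the choice of $x_t$ gives

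$$\alpha_j\big(r_t(y_t)-r_t(x_t)\big)+\lambda_j^\top g_t(x_t)\le\lambda_j^\top g_t(y_t).$$

Sum over $B_j$. Since $\lambda_j\succeq0$ and $y$ is window-safe,

$$\big\langle[z_{j-1}]_+,v_j\big\rangle\le\lambda_j^\top\sum_{t\in B_j}g_t(y_t)\le0. \tag{2}$$

All reals $a,b$ satisfy $[a+b]_+\le\big|[a]_++b\big|$, and (1) gives $\|v_j\|_2^2\le2|B_j|^2\le2W|B_j|$. Expanding the square and using (2),

$$\|[z_j]_+\|_2^2\le\big\|[z_{j-1}]_++v_j\big\|_2^2\le\|[z_{j-1}]_+\|_2^2+2W|B_j|. \tag{3}$$

Summing over $j$ yields $\|[z_J]_+\|_2^2\le2WT$. This is the claim, because $z_J=\big(\mathrm{Reg}_T(y),\sum_tg_t(x_t)\big)$. □

**Computational remark.** Algorithm 1 may replace $\mathrm{OPT}_j$ by its linear relaxation, in which each $y_t$ is a distribution on $\mathcal X_t^+$. The relaxed value lies in $[\mathrm{OPT}_j,|B_j|]$, and (2) follows by averaging over the optimal distributions. The first coordinate of $z_J$ is then at least $\mathrm{Reg}_T(y^{(W)})$, so Theorem 2 still holds.

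## C MINIMAX LOWER BOUND AND COMPLETION OF THE FRONTIER

**Proof of Theorem 1: the instance.** Let $m=\lfloor W/2\rfloor$ and $N=\lfloor T/W\rfloor$. In each full window $B_i$, $i\le N$, call the first $m$ rounds *early* and the next $m$ rounds *late*. All other rounds of the horizon are *spare*.

Before play, draw independent uniform signs $\sigma_1,\dots,\sigma_N$, and set

$$H=\sum_{i=1}^N\sigma_i,\qquad Z=\mathbf 1\{H>0\},\qquad P_i=\mathbb E[Z\mid\sigma_1,\dots,\sigma_i]\in[0,1]\quad(0\le i\le N).$$

Reveal $\sigma_i$ just before the first late round of $B_i$. Let the price be $p_t=P_k$, where $k$ is the number of signs revealed by round $t$. Thus $p_t=P_{i-1}$ on the early rounds of $B_i$, and $p_t=P_i$ on its late rounds.

There are two actions. Fallback has pressure $-1$. The route has pressure $+1$, except on spare rounds, where it has pressure $0$. Both rewards are given by

$$r_t(x)=\tfrac12\,p_t\big(1+g_t(x)\big).$$

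Condition (1) and strict fallback hold. In the routing model of Anonymous (2027), this is a single edge with constant inventory and $x\in\{0,1\}$, where $g_t(x)=M_tx-1$, $r_t(x)=\frac12p_tM_tx$, and $M_t\in\{1,2\}$. For any comparator $y$,

$$2\,\mathrm{Reg}_T(y)=\sum_tp_tg_t(y_t)-\sum_tp_tg_t(x_t). \tag{4}$$

**The learner.** The pressure $g_t(x_t)$ is determined by the signs revealed so far and the learner's private randomness, which is independent of all signs. Given this information, $Z$ has mean $p_t$. By the tower property and $0\le Z\le1$,

$$\mathbb E\sum_tp_tg_t(x_t)=\mathbb E\Big[Z\sum_tg_t(x_t)\Big]\le\mathbb E\,\mathrm{Viol}_T. \tag{5}$$

**The comparator.** Let $y$ take the action with pressure $-\sigma_i$ on the early rounds of $B_i$, pressure $\sigma_i$ on its late rounds, and pressure $0$ on spare rounds. Every window sums to zero, so $y$ is window-safe. Independence gives $\mathbb E[\sigma_iP_{i-1}]=0$, and the tower property gives $\mathbb E[\sigma_iP_i]=\mathbb E[\sigma_iZ]$. Since $H$ is symmetric,

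$$\mathbb E\sum_tp_tg_t(y_t)=m\sum_{i=1}^N\mathbb E\big[\sigma_i(P_i-P_{i-1})\big]=m\,\mathbb E[HZ]=\frac m2\,\mathbb E|H|. \tag{6}$$

**The gap.** We have $\mathbb EH^2=N$ and $\mathbb EH^4=3N^2-2N\le3N^2$. Hölder's inequality $(\mathbb EH^2)^3\le(\mathbb E|H|)^2\,\mathbb EH^4$ therefore gives $\mathbb E|H|\ge\sqrt{N/3}$. Also $m\ge W/3$, $N\ge T/(2W)$, and $\mathrm{Reg}_T(y^{(W)})\ge\mathrm{Reg}_T(y)$. By (4)–(6),

$$\mathbb E\Big[\mathrm{Reg}_T(y^{(W)})+\tfrac12\mathrm{Viol}_T\Big]\ge\frac m4\sqrt{\frac N3}\ge\frac{\sqrt{WT}}{12\sqrt6}\ge\frac{\sqrt{WT}}{30}.$$

The left side averages over $2^N$ deterministic oblivious instances, so at least one of them satisfies the bound. □

**Proof of Corollary 1.** For $W=1$, play a highest-reward action among those with $g_t(x)\preceq0$. Regret and violation both vanish, and the cost is never negative.

For $W\ge2$, Theorem 2 and the Cauchy–Schwarz inequality give

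$$\big[\mathrm{Reg}_T(y^{(W)})\big]_++\tfrac12\mathrm{Viol}_T\le\sqrt{\tfrac54}\,\sqrt{2WT}=\sqrt{\tfrac52WT}.$$

Both arguments use only weakly safe fallback.

The lower bound follows from Theorem 1 and $[a]_+\ge a$. To obtain it in a prescribed dimension $K$, keep the rewards and replace each scalar pressure $g$ by $g\mathbf 1/\sqrt K$. Norms, window safety, and violation are unchanged. Fallback is then weakly safe for every $K$, and strict for every $K\le4$. □
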